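# Tight Bounds on the Precision Needed for Exact Solution of Multicommodity Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many bits a single flow value may need in an exact solution of the multicommodity flow problem. Consider directed networks with integer data, $n$ nodes, $m$ edges and $k$ source-sink pairs, where $n$ is large, $2\le k\le n$ and $n\le m\le kn$. We show that the worst case is $\Theta(m\log(2kn/m))$ bits. Commodities beyond $n$ and edges beyond $kn$ do not increase its order.

The same quantity governs the smallest positive minimum of the quadratic objective of Kamath and Palmon, and the integer edge lengths needed to certify infeasibility. Their estimate of $O(m\log m)$ bits is tight when $kn$ is polynomially larger than $m$. The hardest networks on $n$ nodes need $\Theta(n^2)$ bits.

The bounds extend to undirected networks with at least three commodities. The construction also encodes a bounded linear system with $N$ nonzero coefficients, each $\pm1$, as a flow problem on $O(\sqrt N\log N)$ nodes.

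## 1 Introduction

In the multicommodity flow problem, several demands have to be routed at once through a network whose edge capacities they share. With integer data, one commodity can be routed integrally if it can be routed at all, and two commodities in an undirected network can be routed half-integrally [12]. In general no fixed denominator suffices [11, 15].

The size of the denominators enters the running time of exact algorithms. Kamath and Palmon [14] minimize the sum of the squared violations of flow conservation, subject to the capacities. Their interior point method spends $O(\sqrt{mk})$ iterations on each bit of accuracy. For an exact solution they take $O(m\log m+\log DU)$ bits, where $D$ and $U$ are the largest demand and capacity. This count separates their exact bounds from their approximate ones. It rests on their Theorem 7.2, which bounds the smallest nonzero flow by treating the incidence matrix of edges and paths as an arbitrary 0/1 matrix.

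In this paper, we ask how much precision a network can actually force. Put
$$k'=\min(k,n),\qquad m'=\min(m,k'n),\qquad \Lambda(n,m,k)\overset{def}{=}m'\log\frac{2k'n}{m'} .$$
For large $n$, $m\ge n$ and $k\ge 2$, the answer is $\Theta(\Lambda)$ bits (Theorem 3.4). The upper bound is a short determinant estimate, and our main contribution is the lower bound. We construct acyclic networks with polynomially bounded data that have a unique solution, in which one edge carries a positive flow of $2^{-\Omega(\Lambda)}$.

| case | upper bound [14]$^a$ | lower bound from [8] | this paper |
|---|---|---|---|
| $m=\Theta(n)$, $2\le k\le n$ | $n\log n$ | $n$ | $\Theta(n\log k)$ |
| $n\le m\le n^{1.99}$, $k=n$ | $m\log m$ | $n$ | $\Theta(m\log m)$ |
| $m\ge kn$, $2\le k\le n$ | $m\log m$ | $n$ | $\Theta(kn)$ |
| $m=\Theta(n^2)$, $k\ge n$ | $n^2\log n$ | $n$ | $\Theta(n^2)$ |

$^a$ Omitting the term $\log DU$.

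Figure 1: Comparison of bounds on the number of bits.

Itai [13] reduced linear programming to two-commodity flow, and De Loera and Onn [7] proved a similar result for three-way transportation problems. Ding, Kyng and Zhang [8] made Itai's reduction linear in size for bounded coefficients. Applied to repeated halving, their reduction gives $\Omega(n)$ bits, the best earlier lower bound that we know. Recently, Debgupta, Skutella and Warode [6] studied the integer edge lengths needed to certify infeasibility. They give an exponential upper bound and show that no bound in terms of $k$ alone exists.

There are three obstacles to a superlinear lower bound. First, the reductions of [8, 13] spend new nodes on every equation, whereas we need as many as $\Omega(n^2)$ equations on $n$ nodes. Second, a 0/1 matrix of order $m$ can have inverse entries of size $m^{\Omega(m)}$ [1], but not if it has only $O(m)$ ones. We therefore cannot spend an edge on every coefficient. Third, a large determinant need not give a large denominator. A Hadamard matrix of order $m$ has determinant $\pm m^{m/2}$, yet its inverse has denominator $m$.

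We overcome the first two obstacles by superimposing many copies of one small system on the same nodes. This draws on the straight-line shortest paths of Coppersmith and Elkin [5] and on Hesse's way of sharing edges among paths [10]. The small system contains a point-line incidence matrix, whose spectrum we estimate as in discrepancy theory [3, 4]. For the third obstacle we show that a perturbation with a circuit of linear size moves a constant fraction of the logarithm of the determinant into one denominator. Random low-rank perturbations of the Smith form appear in [9]. We make them cheap by using Spielman's codes [17].

Section 2 defines the measures of precision and proves the upper bound. Section 3 gives the construction and the main theorem. Sections 4 and 5 prove the two theorems on which the construction rests. Section 6 treats few commodities. Section 7 extends the results to undirected networks, the metric cone and linear programs.

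## 2 Multicommodity flow and its precision

An *instance* has a directed graph $G=(V,E)$ without parallel edges, positive integer capacities $u(e)$, and $k\le n^2$ commodities. Commodity $l$ has a source $s_l$, a sink $t_l$ and a positive integer demand $d_l$. Let $B$ be the node-edge incidence matrix, so that $Bx$ is inflow minus outflow. Let $h^l$ be $d_l$ at $t_l$, $-d_l$ at $s_l$, and zero elsewhere. A *solution* consists of vectors $x^l\ge0$ with $\sum_l x^l\le u$ and $Bx^l=h^l$. An *$\epsilon$-approximate solution* obeys capacity and conservation and routes at least $(1-\epsilon)d_l$ units of each commodity. Logarithms are to base 2.

The quadratic program of [14] minimizes
$$\mathcal E(x)\overset{def}{=}\sum_l\|Bx^l-h^l\|_2^2\qquad\text{s.t. } x\ge0,\quad \sum_l x^l\le u .$$
A *certificate* is a vector of nonnegative integer edge lengths $y$ with
$$\sum_l d_l\,\mathrm{dist}_y(s_l,t_l)>\sum_e u(e)y_e .$$
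By duality, an instance is infeasible exactly when it has a certificate [16].

**Definition 2.1.** *The* denominator *of a feasible instance is the least positive integer $\Delta$ such that $\Delta x$ is integral for some solution $x$. Its* resolution *is the largest $\epsilon$ such that some solution has all nonzero entries at least $\epsilon$. The* gap *of an infeasible instance is the minimum of $\mathcal E$. Its* height *is the minimum of $\max_e y_e$ over certificates $y$.*

**Claim 2.1.** *Let $c=\min(m,kn)$. Every subdeterminant of the matrix of conservation and capacity constraints has absolute value at most $\binom{kn+c}{c}$.*

*Proof.* Take a nonsingular square submatrix. While some capacity row has a single nonzero entry, expand along that row. Suppose that $i\le m$ capacity rows and $j\le kn$ conservation rows remain. The capacity rows have disjoint supports of size at least two, so $2i\le i+j$ and hence $i\le c$. Each of the two groups of rows is totally unimodular. The Laplace expansion along the capacity rows thus has $\binom{i+j}{i}$ terms, each in $\{0,\pm1\}$. □

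**Theorem 2.1.** *The denominator, the reciprocal of the resolution, and the height are at most $2^{3\Lambda}$. The gap is at least $2^{-6\Lambda}/(kn)$.*

*Proof.* Merge the commodities that have a common source, by adding their vectors $h^l$. At most $k'$ commodities remain. By Claim 2.1, every subdeterminant is now at most
$$\binom{k'n+m'}{m'}\le\left(\frac{2\mathrm e\,k'n}{m'}\right)^{m'}\le2^{3\Lambda}.$$
Appending signed unit columns preserves this bound.

If the merged system is feasible, a basic solution consists of multiples of $1/\Delta$ for some $\Delta\le2^{3\Lambda}$. Path decomposition turns it into a solution of the instance with the same property. This bounds the denominator and the resolution.

Otherwise, minimize the $\ell_1$ norm of the conservation error of the merged system, subject to the capacities. The optimum is positive and is attained at a basic solution, so it is at least $2^{-3\Lambda}$. It is also at most $\sqrt{kn\,\mathcal E(x)}$ for every $x$ that is feasible for the quadratic program. This bounds the gap.

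If some sink is unreachable, $y=0$ is a certificate. If not, minimize the total violation of the capacities subject to conservation. A basic optimal dual solution has lengths in $[0,1]$ that are multiples of $1/\Delta$, for some $\Delta\le2^{3\Lambda}$. Its value is positive, and its potential differences are at most the corresponding distances. Multiplying the lengths by $\Delta$ gives a certificate. □

## 3 The Construction

In this section, we build the hard instances from linear systems that repeat one pattern over a rectangle of cells.

Let $a\ge1$ be an integer. The *points* are the integer pairs $(t,y)$ with $0\le t<a$ and $0\le y<2a^2$. The *lines* are the sets $\{(t,y_0+\sigma t):0\le t<a\}$ for integers $0\le y_0<a^2$ and $0\le\sigma<a$. Denote their $2a^3\times a^3$ incidence matrix by $M_a$.

**Definition 3.1.** *A* pattern *of order $a$ consists of row types, which include the points, and column types. Each column type has a nonempty list of entries $(\pm,\tau,\delta)$, where $\tau$ is a row type and $\delta\in\mathbb Z^2$ is an offset. Entries may be repeated.*

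*Some of the lines may be designated as column types. The list of such a line $L$ consists of $(+,p,0)$ for $p\in L$ and of $(+,\tau_L,0)$. Here the* tails *$\tau_L$ are distinct row types other than points. The remaining column types are* ordinary. *The* size *of the pattern is the number of types plus the total length of the ordinary lists.*

Note that the point-line incidences, of which there may be $a^4$, do not count towards the size.

**Definition 3.2.** *Let $Q=\{1,\dots,q\}\times\{1,\dots,\kappa\}$. A* periodic system *on $Q$ has variables $x_{c,z}$ for some of the pairs of a column type $c$ and a cell $z\in Q$. For each such variable and each entry $(\pm,\tau,\delta)$ of $c$, the cell $z+\delta$ must lie in $Q$, and the term $\pm x_{c,z}$ is added to the equation $(\tau,z+\delta)$. The right-hand sides are integers. There are bounds $0\le x_{c,z}\le w_{c,z}$ with integers $1\le w_{c,z}\le W$. We require that each equation, taken alone, can be satisfied within the bounds.*

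The next two theorems are proved in Sections 4 and 5.

**Theorem 3.1.** *For every periodic system with a pattern of order $a$ and size $R$, there is an acyclic instance with*
$$O(R(q+a\kappa))\text{ nodes},\quad O\big(Rq\kappa+(R+a^4)(q+a\kappa)\big)\text{ edges},\quad O(R\kappa+a^4)\text{ commodities}$$
*and data at most $(Rq\kappa W)^{O(1)}$, such that:*

1. *Each variable is read off as the flow of one commodity on one edge, and this gives a bijection between the solutions of the instance and those of the system.*
2. *For one prescribed variable, no other commodity can use the corresponding edge.*
3. *The values read from an $\epsilon$-approximate solution obey the bounds, and satisfy every equation up to $\epsilon(Rq\kappa W)^{O(1)}$.*

**Theorem 3.2.** *For every large $a$ there is a pattern of order $a$ and size $O(a^3)$, with zero offsets and two distinguished ordinary types $\eta$ and $\eta'$, that has the following property. For every real value of $\eta$, the homogeneous equations of one cell have exactly one real solution. In it $\eta'=\phi\eta$, where $\phi$ is a fixed rational number whose denominator in lowest terms is $2^{\Omega(a^3\log a)}$.*

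We combine them as follows.

CONSTRUCTION$(a,q,\kappa)$

**Chain.** Put the system of Theorem 3.2 in every cell. Order the cells so that $(i,j)$ is followed by $(i+1,j)$ if $i<q$, and by $(1,j+1)$ if $i=q$. Add a row type that sets $\eta=1$ in the first cell, and in every other cell equates $\eta$ with the preceding $\eta'$. Call the result $Ax=b$. It has a unique real solution $x^*$, whose last $\eta'$ is $\phi^{q\kappa}$. Let $\Delta$ be the denominator of this number.

**Reduce.** Choose an integer $\mu$ with $\mu\phi^{q\kappa}\equiv1/\Delta\pmod 1$. Let $\bar x$ be the vector of fractional parts of $\mu x^*$. Then $A\bar x$ is integral.

**Embed.** Apply Theorem 3.1 to the system $Ax=A\bar x$, $0\le x\le1$, prescribing the last $\eta'$.

The chain needs only three versions of the column type $\eta'$, so the pattern still has size $O(a^3)$. Since $A$ has independent columns, $\bar x$ is the only solution of the embedded system.

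**Theorem 3.3.** *Let $n$ be sufficiently large, $m\ge n$ and $k\ge2$. There is an acyclic instance with at most $n$ nodes, $m$ edges and $k$ commodities, and with data at most $n^{O(1)}$, that has exactly one solution. In it some edge $e^*$ is used by a single commodity and carries $1/\Delta$, where $\Delta$ is an integer with $\log\Delta=\Omega(\Lambda(n,m,k))$.*

*Proof.* We may assume $k\le n$. Let $\rho_0$ be a large constant. If $k<\rho_0$, then $\Lambda=O(n)$ and Theorem 6.1 suffices.

Otherwise put $\bar m=\min(m,\lfloor kn/\rho_0\rfloor)$ and $\rho=kn/\bar m$. Then $\bar m\ge n$ and $\rho_0\le\rho\le k$. Since $m'/(2\rho_0)\le\bar m\le m'$, we have $\bar m\log\rho=\Omega(\Lambda)$.

Suppose that $a\le\kappa$ and $a\kappa\le q$. By Theorem 3.1 the construction then has at most $Ka^3q$ nodes, $Ka^3q\kappa$ edges and $Ka^3\kappa$ commodities, for an absolute constant $K$. Take
$$a=\lfloor\rho^{1/7}\rfloor,\qquad \kappa=a\lfloor\bar m/n\rfloor,\qquad q=\lfloor n/(Ka^4)\rfloor .$$
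We have $n\ge a^7$ and $\bar m/n=k/\rho\le k/a^7$. For large $\rho_0$ this gives $a\kappa\le n/a^5\le q$, so both conditions hold. The three counts are at most $n/a$, $\bar m$ and $Kk/a^3\le k$. Finally,
$$\log\Delta=\Omega(q\kappa\,a^3\log a)=\Omega(\bar m\log\rho).\qquad\square$$

We can now state the main result.

**Theorem 3.4.** *Let $n$ be sufficiently large, $m\ge n$ and $2\le k\le n^2$. Over instances with at most $n$ nodes, $m$ edges and $k$ commodities, the maximum of each of the following is $2^{\Theta(\Lambda(n,m,k))}$: the denominator, the reciprocal of the resolution, the reciprocal of the gap, and the height. The lower bounds hold for acyclic instances with data at most $n^{O(1)}$.*

*Proof.* Since $\Lambda\ge n$, factors polynomial in $n$ do not matter. Theorem 2.1 gives the upper bounds, and Theorem 3.3 gives the first two lower bounds.

Delete $e^*$ from the instance of Theorem 3.3. By uniqueness the result is infeasible. The remaining flows have $\mathcal E=2/\Delta^2$, which bounds the gap.

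Let $y$ be a certificate for this instance, with largest entry $Y$. Every sink is still reachable from its source, because $e^*$ carried less than one unit. Hence restoring $e^*$ with length $nY$ changes no source-sink distance. The total length of the original solution shows that
$$\sum_l d_l\,\mathrm{dist}_y(s_l,t_l)\le\sum_{e\ne e^*}u(e)y_e+\frac{nY}{\Delta}.$$
The left side exceeds the sum on the right by at least 1. Thus $Y\ge\Delta/n$. □

## 4 Embedding a periodic system in a network

In subsection 4.1 we realize systems whose variables are suitable shortest paths. In subsection 4.2 we represent a pattern by shortest paths in a small graph. In subsection 4.3 we superimpose the copies of this graph.

### 4.1 Rigid classes of paths.

Let $H$ be an acyclic graph without parallel edges, with positive integer lengths $\ell$.

**Definition 4.1.** *Consider a class of paths in $H$, each with at least one edge, that have distinct first nodes and distinct last nodes. The class is* rigid *if there are integers $\pi^-(v)$ for its first nodes and $\pi^+(v')$ for its last nodes with the following property. Every path $P'$ from a first node $v$ to a last node $v'$ satisfies $\ell(P')\ge\pi^+(v')-\pi^-(v)$, with equality exactly when $P'$ is in the class.*

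Suppose that we are given $k$ rigid classes, a positive integer $w_P$ for each of their paths, and integers $0\le b_e\le w(e)$, where $w(e)=\sum_{P\ni e}w_P$. Put $\bar w=\sum_P w_P$, and let $\Pi$ bound all $|\pi^\pm|$. Consider the system
$$\sum_{P\ni e}x_P=b_e\quad\text{for all }e,\qquad 0\le x_P\le w_P. \tag{4.1}$$

We form an instance with one commodity for each class.

- Take two copies of $H$. The copies $e^1$ and $e^2$ of an edge have capacities $b_e$ and $w(e)-b_e$. Edges of capacity zero are omitted.
- For each node $v$ of $H$, add nodes $v^{in}$ and $v^{out}$. For $i=1,2$, add edges $v^{in}v^i$ and $v^iv^{out}$ of capacity $\bar w$.
- For class $l$, add new terminals $s_l$ and $t_l$. For each of its paths $P$, from $v$ to $v'$, add edges $s_lv^{in}$ and $v'^{out}t_l$ of capacity $w_P$. The demand $d_l$ is the sum of these $w_P$.

We read $x_P$ as the flow of commodity $l$ on $v^{in}v^1$.

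**Claim 4.1.** *This reading is a bijection from the solutions of the instance to those of (4.1). For an $\epsilon$-approximate solution it obeys the bounds, and satisfies each equation up to $2\Pi\bar w\epsilon$.*

*Proof.* A solution of (4.1) gives a solution of the instance: send $x_P$ along the first copy of $P$ and $w_P-x_P$ along the second.

Conversely, decompose an $\epsilon$-approximate solution into paths. Each path of commodity $l$ runs through one copy of $H$, along a path $P'$ from a first node to a last node of class $l$. Let $f$ be its flow, and let $\pi(P')$ be the potential difference of Definition 4.1. Let $g_e$ be the total unused capacity of $e^1$ and $e^2$. Then
$$\sum f\,\ell(P')+\sum_e\ell(e)g_e=\sum_e\ell(e)w(e)=\sum_Pw_P\,\pi(P).$$
The source edges have total unused capacity at most $\epsilon\bar w$, and so do the sink edges. Subtracting $\sum f\,\pi(P')$ therefore gives
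$$\sum f\,\big(\ell(P')-\pi(P')\big)+\sum_e\ell(e)g_e\le2\Pi\bar w\epsilon .$$
By integrality, the flow on paths outside their class plus $\sum_e g_e$ is at most $2\Pi\bar w\epsilon$. Both $b_e$ and $\sum_{P\ni e}x_P$ exceed the flow of the class paths on $e^1$ by an amount between zero and this bound. The source edges enforce $x_P\le w_P$.

If $\epsilon=0$, all flow is on class paths and the source edges are saturated. The flow is then the one described at the start of the proof. □

We may give one path $P$ a private copy of the node $v^{in}$ and its two outgoing edges. The proof is unchanged, and no other commodity can then use the edge that carries $x_P$.

### 4.2 From a pattern to a template.

A *template* is a directed graph without parallel edges, together with a list of paths, which may be single nodes. We call its edges *links*. Each node $\tau$ has integer times $0\le t^-(\tau)<t^+(\tau)\le T$. Each link $\tau\tau'$ satisfies $t^+(\tau)=t^-(\tau')$, and has a positive integer length $\lambda$ and an offset in $\mathbb Z^2$. Every listed path must be the unique shortest path between its ends.

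The *lift* of a listed path at the cell $z$ places its first node in $z$, and moves by the offset along each link. A *lifted system* has bounded variables for some lifts that stay in $Q$. For each node $\tau$ and cell $z$, it prescribes the sum of the variables whose lifts visit $\tau$ in $z$.

**Claim 4.2.** *A periodic system of order $a$ and size $R$ can be rewritten as a lifted system by introducing copies and complements of its variables. The template has $O(R)$ nodes and paths, $O(R+a^4)$ links, and $T=a+3$.*

*Proof.* For every type with a negative entry, introduce a complementary type and the equation $x+\bar x=w$. Replace each term $-x$ by $\bar x-w$. Now all entries are positive, and the size is still $O(R)$.

Make each row type a node. The point $(t,y)$ has times $(t+2,t+3)$, tails have times $(a+2,a+3)$, and the other row types have times $(2,3)$. On each designated line of slope $\sigma$, join consecutive points by links of length $1+\sigma^2$, and join the last point to the tail by a link of length 1. List the resulting path. All these links have offset zero.

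For an ordinary type with entries $(+,\tau_j,\delta_j)$, $1\le j\le d$, add nodes $f_j$ with times $(0,1)$ and $g_j$ with times $(1,t^-(\tau_j))$. Add links $f_jg_j$ and $g_j\tau_j$ of length 1, and for $j<d$ links $f_jg_{j+1}$ of length 2. The link $g_j\tau_j$ has offset $\delta_j$, and the others have offset zero. List the paths
$$P_j=(f_j,g_j,\tau_j),\qquad \bar P_0=(g_1),\qquad \bar P_j=(f_j,g_{j+1})\ \ (0<j<d),\qquad \bar P_d=(f_d).$$

A variable $x$ of this type, in cell $z$ and with bound $w$, is replaced by the lifts of these paths at $z$, each with bound $w$. The equations at $f_j$ and $g_j$ in cell $z$ get right-hand side $w$. They say exactly that all the $P_j$ have a common value $x$ and all the $\bar P_j$ have the value $w-x$.

It remains to check that the listed paths are unique shortest paths. The path $P_j$ has length 2, and any competitor begins with $f_jg_{j+1}$ and has length at least 3. The paths $\bar P_j$ have no competitors. A competitor of a line cannot enter any $f_j$ or $g_j$. So it makes $a-1$ steps between points, with the same total rise as the line. By strict convexity of $\sigma^2$ it is longer. □

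### 4.3 Superimposing the cells.

We identify the cell $(i,j)$ with the trajectory $t\mapsto i+tj$. The graph $H$ has nodes $(\tau^-,p)$ and $(\tau^+,p)$ for every template node $\tau$ and every $1\le p\le q+T\kappa$. Let $Z$ be a large integer. There are two kinds of edges.

- For a node $\tau$ with times $(t^-,t^+)$ and a cell $(i,j)$, there is an *equation edge* from $(\tau^-,i+t^-j)$ to $(\tau^+,i+t^+j)$. Its *slope* is $j$ and its length is $(t^+-t^-)j^2$.
- For a link $\tau\tau'$ at time $t=t^+(\tau)$, with length $\lambda$ and offset $(\delta,\delta')$, there are *link edges* from $(\tau^+,p)$ to $(\tau'^-,p+\delta+t\delta')$. Their lengths are $Z\lambda+2\delta'p$.

Distinct cells give distinct equation edges, since $t^-<t^+$. A link edge may serve up to $\kappa$ cells, and this is why the point-line incidences are cheap.

Every lift becomes a path in $H$, whose equation edges are the equations in which its variable occurs. We keep only the edges on the lifts that are variables. For a listed path $P$ and a number $j$, let the class $(P,j)$ consist of those lifts of $P$ at cells $(i,j)$ that are variables.

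**Claim 4.3.** *For a suitable $Z=(Tq\kappa)^{O(1)}$, all lengths are positive and every class $(P,j)$ is rigid, with potentials at most $(Tq\kappa)^{O(1)}$ in absolute value.*

*Proof.* Different values of $i$ give different first nodes and different last nodes. Write $P=(\tau_1,\dots,\tau_r)$ and $\theta_\nu=t^+(\tau_\nu)-t^-(\tau_\nu)$. All paths of the class have the same slopes $j_1=j,j_2,\dots,j_r$, where $j_{\nu+1}-j_\nu=\delta'_\nu$ is the second coordinate of the offset of the $\nu$th link.

Let $P'$ run from a first node to a last node of the class. Suppose first that it projects to $P$ in the template. Let it cross $\tau_\nu$ from position $p_\nu^-$ to position $p_\nu^+$ with slope $j'_\nu$. Then $p^+_\nu-p^-_\nu=\theta_\nu j'_\nu$, and the shift $c_\nu=p^-_{\nu+1}-p^+_\nu$ depends only on the link. Telescoping gives
$$2j_rp_r^+-2j_1p_1^-=\sum_{\nu\le r}2\theta_\nu j_\nu j'_\nu+\sum_{\nu<r}\big(2\delta'_\nu p^+_\nu+2j_{\nu+1}c_\nu\big).$$
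Hence
$$\ell(P')-2j_rp_r^++2j_1p_1^-=C+\sum_\nu\theta_\nu(j'_\nu-j_\nu)^2,$$
where $C=Z\lambda(P)-\sum_\nu\theta_\nu j_\nu^2-2\sum_{\nu<r}j_{\nu+1}c_\nu$ depends only on the class.

Set $\pi^-(\tau_1^-,p)=2j_1p$ and $\pi^+(\tau_r^+,p)=2j_rp+C$. The inequality of Definition 4.1 holds for $P'$. Equality means that $j'_\nu=j_\nu$ for all $\nu$, that is, $P'$ is the path of the class with the same first node.

If $P'$ projects to a different template path, the template length of that path is at least $\lambda(P)+1$. Then $\ell(P')-\pi^++\pi^-$ is at least $Z$ plus terms that do not depend on $Z$ and are polynomially bounded in $T$, $q$ and $\kappa$. A polynomially large $Z$ makes this quantity positive, and also makes all lengths positive. Since $\lambda(P)=O(T^3)$, the potentials are polynomially bounded. □

*Proof of Theorem 3.1.* Apply Claim 4.2 and form $H$. On an equation edge let $b_e$ be the right-hand side of its equation. We have $0\le b_e\le w(e)$, because each equation can be satisfied alone.

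The link edges must impose no condition. For a link edge $e$, let $b_e$ be the sum of the bounds of the lifts through it, and add the one-edge path $e$ as a slack variable with bound $b_e$. The slack paths of one link form a rigid class, with $\pi^-=0$ and $\pi^+$ equal to the length of the edge. Indeed, time increases along every equation edge, so no other path joins a first node to a last node of this class.

The graph $H$ has $O(R(q+a\kappa))$ nodes. There are $O(Rq\kappa+(R+a^4)(q+a\kappa))$ edges and paths, and $O(R\kappa+a^4)$ classes. Since $R\ge a^3$, the terminals fit within the stated number of nodes. Claim 4.1 and the remark after it now give the three properties. For the third, note that the error in an original equation is a signed sum of polynomially many errors in the lifted system. □

## 5 A cell with a large denominator

In this section, we prove Theorem 3.2. We first find a large minor of $M_a$, and then modify it by rank one updates.

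**Claim 5.1.** *For large $a$, the matrix $M_a$ has a square submatrix whose determinant has absolute value $2^{\Omega(a^3\log a)}$.*

*Proof.* The matrix $M_a^TM_a$ has order $a^3$ and diagonal entries $a$. Its other entries are 0 or 1, with at most $a(a-1)$ ones in each row. So its eigenvalues have mean $a$ and mean square at most $2a^2$. By the Paley-Zygmund inequality, at least $a^3/8$ of them are at least $a/2$. Thus
$$\det(I+M_a^TM_a)\ge(a/2)^{a^3/8}.$$
By the Cauchy-Binet formula, the left side is the sum of the squares of all minors of $M_a$. There are at most $2^{3a^3}$ minors. □

### 5.1 Cheap random vectors.

The next claim is Spielman's construction [17]. We include a proof because we need one integer matrix that works for all primes. Write $|x|$ for the number of nonzero entries of $x$, and put $\gamma=2^{-19}$.

**Claim 5.2.** *For every power of two $r$ there is an integer $4r\times r$ matrix $C_r$ such that $|C_rx|\ge\gamma r$ for every prime $p$ and every nonzero $x\in\mathbb F_p^r$. Both $C_r$ and $C_r^T$ can be applied with $O(r)$ additions.*

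*Proof.* For $r\ge2$, form an $(r/2)\times r$ matrix $F_r$ in which each column is a sum of eight independent random unit vectors. Among $s$ given columns, each of the $8s$ choices repeats an earlier one with conditional probability at most $16s/r$. For $s\le\gamma r$, the probability that some $s$ columns have at least $2s$ repeats is at most
$$(\mathrm e\,r/s)^s\,2^{8s}(16s/r)^{2s}\le(\mathrm e/8)^s .$$
These bounds sum to less than 1. Fix a matrix for which none of these events occurs. For any $s\le\gamma r$ columns, more than $4s$ rows are then chosen exactly once. Hence, over every field, $|F_rx|\ge|x|$ whenever $|x|\le\gamma r$.

Let $C_1=(1,1,1,1)^T$, and define
$$C_rx=(x,\ y,\ F_{2r}y),\qquad y=C_{r/2}F_rx .$$
If $|x|\ge\gamma r$ there is nothing to prove. If $0<|x|<\gamma r$, then $F_rx\ne0$, so $|y|\ge\gamma r/2$ by induction. Either $|y|\ge\gamma r$ or $|F_{2r}y|\ge|y|$, and in both cases $|C_rx|\ge\gamma r$.

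The transpose is given by $C_r^T(z_1,z_2,z_3)=z_1+F_r^TC_{r/2}^T(z_2+F_{2r}^Tz_3)$. Each of the two recursions makes one call of half the size and $O(r)$ additions. □

Choose $d_0=256/\gamma$ rows of $C_r$ independently and uniformly. Keep each with probability $1/2$, and let $g\in\mathbb Z^r$ be the sum of those kept.

**Claim 5.3.** *For every prime $p$ and every subspace $V\subseteq\mathbb F_p^r$ of dimension at least 4, the vector $g$ is orthogonal to $V$ with probability at most $1/8$.*

*Proof.* We may assume $\dim V=4$. Regard the rows as linear forms on $V$. As long as the chosen forms do not span the dual space, they all vanish on some nonzero $x\in V$. The next form is nonzero on $x$, and so raises the rank, with probability at least $\gamma/4$. The expected number of choices needed for rank 4 is thus at most $16/\gamma$. By Markov's inequality, $d_0$ choices fail with probability at most $1/16$.

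If four of the forms are independent, fix the decisions to keep or drop the others. The 16 subset sums of these four forms are distinct, so at most one of them makes $g$ vanish on $V$. □

### 5.2 Concentrating the determinant using rank one updates.

For a nonsingular integer $r\times r$ matrix $X$, let $s_1(X),\dots,s_r(X)$ be the diagonal entries of its Smith form, ordered so that $s_{j+1}$ divides $s_j$. Then $s_1(X)$ is the least common denominator of the entries of $X^{-1}$. For a prime power $p^e$, let $c_{p,e}(X)$ be the number of $s_j$ that it divides. Summing over all primes $p$ and all $e\ge1$, we have
$$\sum c_{p,e}(X)\log p=\log|\det X|,\qquad \sum_{c_{p,e}(X)>0}\log p=\log s_1(X). \tag{5.1}$$

**Claim 5.4.** *Let $c=c_{p,e}(X)$. There are $c$-dimensional subspaces $V_1,V_2\subseteq\mathbb F_p^r$ such that the following holds for every integer vector $g$ and every nonsingular $X'=X\pm gg^T$. Always $c_{p,e}(X')\le c+1$. If $g$ is orthogonal to neither $V_1$ nor $V_2$, then $c_{p,e}(X')=c-1$.*

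*Proof.* Let $\Gamma$ and $\Gamma'$ be the cokernels of $X$ and $X'$ over $\mathbb Z/p^e$. Then $c$ is the dimension of $p^{e-1}\Gamma$ over $\mathbb F_p$. Factoring out one element lowers this dimension by 0 or 1, because the kernel is cyclic. Since $\Gamma/\langle g\rangle=\Gamma'/\langle g\rangle$, the first assertion follows.

Write $U_1XU_2=\mathrm{diag}(s_j)$ with $U_1,U_2$ unimodular. Let $V_1$ be spanned by the first $c$ rows of $U_1$, and $V_2$ by the first $c$ columns of $U_2$. We have
$$U_1X'U_2=\mathrm{diag}(s_j)\pm(U_1g)(U_2^Tg)^T .$$
If $g$ is orthogonal to neither subspace, then $(U_1g)_i$ and $(U_2^Tg)_j$ are units modulo $p^e$ for some $i,j\le c$.

Modulo $p^e$, row $i$ and column $j$ of the diagonal matrix vanish. Use row $i$ of the sum to remove the rank one term from all other rows. Then use column $j$ to clear the rest of row $i$. What remains is the diagonal matrix with one unit inserted in its zero $c\times c$ block. □

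**Theorem 5.1.** *Let $X_0$ be a nonsingular integer matrix whose order $r$ is a power of two. There is an integer matrix $S$ with $\sum_{i,j}|S_{ij}|=O(r)$ such that $X=X_0+C_r^TSC_r$ is nonsingular and $s_1(X)\ge|\det X_0|^{1/22}$.*

*Proof.* For $0\le t<2r$ let $X_{t+1}=X_t\pm g_tg_t^T$, where the $g_t$ are independent copies of $g$. The determinant is multiplied by $1\pm g_t^TX_t^{-1}g_t$, and we choose the sign that makes this factor at least 1. Each $X_t$ has the required form, with $\sum|S_{ij}|\le2rd_0^2$.

Define the potential
$$\Psi(X)\overset{def}{=}\sum_{p,e}c_{p,e}(X)^2\log p .$$
Condition on $X_t$, and let $c$ and $c'$ be the values of $c_{p,e}$ before and after the step.

- If $c\ge4$, then by Claims 5.3 and 5.4 we have $c'=c-1$ with probability at least $3/4$. So the expectation of $c'^2-c^2$ is at most $\frac34(1-2c)+\frac14(1+2c)=1-c$.
- If $1\le c\le3$, then $c'^2-c^2\le2c+1\le10-c$.
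- If $c=0$, then $c'^2$ is 1 when $p^e$ divides $s_1(X_{t+1})$, and 0 otherwise.

Let $\beta=\log|\det X_0|$, and let $\alpha$ be the largest value of $\log s_1(X_t)$ over all $t\le2r$ and all outcomes. Summing the three cases by means of (5.1), and using $|\det X_t|\ge|\det X_0|$, we get
$$\mathbf E\,\Psi(X_{t+1})\le\mathbf E\,\Psi(X_t)-\beta+11\alpha .$$
Now $\Psi\ge0$, and $\Psi(X_0)\le r\beta$ because $c_{p,e}\le r$. Therefore $0\le r\beta-2r\beta+22r\alpha$, which gives $\alpha\ge\beta/22$. □

*Proof of Theorem 3.2.* Extend the submatrix of Claim 5.1 by an identity block to a matrix $X_0$ whose order $r<2a^3$ is a power of two. Take $X$ from Theorem 5.1.

The integer matrix $Y=s_1(X)X^{-1}$ is nonzero modulo every prime. For independent uniform $v,v'\in\{0,1\}^r$, a given prime therefore fails to divide $v'^TYv$ with probability at least $1/4$. In that case its full power in $s_1(X)$ divides the denominator of $\phi=v'^TX^{-1}v$. Taking expectations of logarithms, we find $v,v'$ for which this denominator is at least $s_1(X)^{1/4}=2^{\Omega(a^3\log a)}$.

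The pattern expresses the equations
$$X_0\xi+C_r^TSC_r\xi-\eta v=0,\qquad \eta'-v'^T\xi=0 .$$
We designate the lines that are columns of $X_0$. The tail equation of such a line equates its variable with the corresponding coordinate of $\xi$. The equation of each point defines a new ordinary variable as the sum of the designated lines through it. Every coordinate of $X_0\xi$ is now a single ordinary variable.

The vector $C_r^TSC_r\xi$ is computed with $O(r)$ additions and subtractions, each of which gets one variable and one equation. The size of the pattern is $O(a^3)$. All auxiliary variables are determined by $\xi$, and $\xi=\eta X^{-1}v$. □

## 6 Few commodities

For bounded $k$ we need only $\Omega(n)$ bits. A bound of this order follows from [8]. We give a direct example that has the form required in Theorem 3.3.

**Theorem 6.1.** *For every $t\ge1$ there is an acyclic two-commodity instance with $O(t)$ nodes and edges, and with data $O(t)$, that has exactly one solution. In it some edge is used by one commodity and carries $2^{-t}$.*

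*Proof.* Take $4t$ literals $x_j,y_j,\bar x_j,\bar y_j$ for $1\le j\le t$. We define four partitions of the literals into blocks with prescribed sums.

- $\mathcal P_0$ consists of the complementary pairs $\{z,\bar z\}$, each with sum 1.
- $\mathcal P_1$ consists of the pairs $\{x_j,\bar y_j\}$ and $\{\bar x_j,y_j\}$, each with sum 1.
- $\mathcal P_2$ contains, for even $j$, the block $\{x_j,y_j,\bar x_{j-1}\}$ with sum 1 and the block $\{\bar x_j,\bar y_j,x_{j-1}\}$ with sum 2.
- $\mathcal P_3$ contains the same blocks for odd $j\ge3$, and the pairs $\{x_1,y_1\}$ and $\{\bar x_1,\bar y_1\}$ with sum 1.

Complete $\mathcal P_2$ and $\mathcal P_3$ by complementary pairs with sum 1. In each partition the sums add up to $2t$. The only solution of all these equations has $x_j=y_j=2^{-j}$.

Create a node for each block of each partition, and an edge $e_z$ between two new nodes for each literal $z$. Join $s_1$ to the blocks of $\mathcal P_0$, and join the blocks of $\mathcal P_1$ to $t_1$, using the prescribed sums as capacities. Join the block of $z$ in $\mathcal P_0$ to the tail of $e_z$, and join the head of $e_z$ to the block of $z$ in $\mathcal P_1$. Do the same for the second commodity, with $\mathcal P_2$, $\mathcal P_3$ and $e_{\bar z}$ in place of $\mathcal P_0$, $\mathcal P_1$ and $e_z$. All other capacities are 1, and both demands are $2t$.

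Any solution saturates the terminal edges and all the edges $e_z$. Let $f(z)$ be the flow of the first commodity on $e_z$. The second commodity then sends $1-f(\bar z)=f(z)$ on $e_{\bar z}$. So the solutions correspond exactly to the vectors $f$ that satisfy all the block equations. The edge from $\{x_t,\bar x_t\}\in\mathcal P_0$ to the tail of $e_{x_t}$ carries $2^{-t}$. □

## 7 Extensions

### 7.1 Undirected Networks.

In an undirected instance, each edge consists of two opposite arcs that share its capacity and its length.

**Theorem 7.1.** *For $k\ge3$, the four bounds $2^{\Theta(\Lambda)}$ of Theorem 3.4 also hold for undirected instances.*

*Proof.* The proofs of Claim 2.1 and Theorem 2.1 apply without change.

For the lower bounds we use a known device for acyclic networks (see [18]). Given an acyclic instance, add a commodity with new terminals $s_0$ and $t_0$. Add at most one edge $s_0v$ or $vt_0$ at each old node $v$. Choose their capacities and the new demand so that $Bu=\sum_{l\ge0}h^l$. A solution of the old instance extends to the new one by giving all unused capacity to the new commodity.

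Now forget the directions. In any undirected solution, let $f$ be the net total flow in the original directions. Then $u-f$ is a nonnegative circulation in an acyclic graph, so it is zero. Thus all edges are saturated and no flow runs backwards. Consequently the undirected solutions are exactly the extended directed ones.

Apply this to the instance of Theorem 3.3 with parameters $\lfloor n/2\rfloor$, $\lfloor m/2\rfloor$ and $k-1$, which changes $\Lambda$ by a constant factor. This bounds the denominator and the resolution.

Apply it also to the instance with $e^*=vw$ deleted. The result is infeasible. It becomes feasible if we add an edge $vw$ of capacity $2/\Delta$, on which one old commodity sends $1/\Delta$ forwards and the new commodity sends $1/\Delta$ backwards. As in the proof of Theorem 3.4, the gap is at most $4/\Delta^2$ and the height is at least $\Delta/(2n)$. □

### 7.2 The Metric Cone.

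The metric cone consists of the nonnegative functions on the unordered pairs of $n$ points that obey the triangle inequalities. Its extreme rays were studied by Avis [2].

**Theorem 7.2.** *For large $n$, the largest entry of a primitive integer vector on an extreme ray of the metric cone is $2^{\Theta(n^2)}$.*

*Proof.* Each defining inequality has at most three nonzero coefficients, all $\pm1$. Cramer's rule and Hadamard's inequality give the upper bound $3^{n^2/4}$.

Take the infeasible instance from the proof of Theorem 7.1, with $k=n$ and $m=n^2$, and pad it with isolated nodes to have $n$ nodes. By duality [16], the functional
$$\mu\mapsto\sum_eu(e)\mu(e)-\sum_ld_l\,\mu(s_l,t_l)$$
is negative on some metric. Hence it is at most $-1$ on the primitive integer vector $\mu$ of some extreme ray. Adding capacity $2/\Delta$ between $v$ and $w$ makes the instance feasible, and the functional nonnegative. Therefore $\mu(v,w)\ge\Delta/2=2^{\Omega(n^2)}$. □

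### 7.3 Linear Programs on Few Nodes.

The reduction of [8] uses two commodities and $O(N)$ nodes for a program with $N$ bounded coefficients. Theorem 3.1 allows us to exchange nodes for commodities. Below, $O^*$ hides factors polylogarithmic in the size, the data and $1/\epsilon$.

**Theorem 7.3.** *Consider $Ax=b$, $0\le x\le w$, where $A$ has no zero column and has $N\ge2$ nonzero entries, each $\pm1$. Let $b$ and $w$ be integral with $1\le w\le W$, and suppose that each equation alone is satisfiable within the bounds. For every integer $1\le\kappa\le\sqrt N$ we can construct in $O^*(N)$ time an instance with*
$$O(\kappa^{-1}N\log N)\text{ nodes},\qquad O(N\log N)\text{ edges},\qquad O(\kappa\log N)\text{ commodities}$$
*and data at most $(NW)^{O(1)}$, whose solutions correspond bijectively to those of the system. An $\epsilon$-approximate solution gives a vector $0\le x\le w$ with $\|Ax-b\|_\infty\le\epsilon(NW)^{O(1)}$.*

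*Proof.* Remove the negative entries by introducing complements, which at most triples $N$. Let $2^d$ be the least power of two that is at least the new $N$. Regard the nonzero entries as tokens on the positions $0,\dots,2^d-1$.

The Beneš permutation network [19] moves the tokens from column order to row order in $2d-1$ rounds. In each round a token either stays or flips one bit of its position, and this bit depends only on the round. No two tokens ever share a position. The routing can be found in $O(d2^d)$ time.

For each token, introduce a variable at its initial position and one at its position after each round, with the bound of its column. We use four kinds of equations:

1. Initially adjacent tokens of the same column have equal values.
2. The value of a token is unchanged in each round.
3. At each final position a new variable, with bound $NW$, is the running sum of the tokens of the current row.
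4. The last running sum of each row equals the right-hand side of that row.

This system is equivalent to the given one. Each original error is a signed sum of polynomially many new errors.

Put $q=\lceil2^d/\kappa\rceil$, and assign position $p$ to the cell $(1+(p\bmod q),\,1+\lfloor p/q\rfloor)$. Each variable occurs in at most three equations. Their positions differ from its own by $0$, $\pm1$ or $\pm2^j$, where $j$ depends only on the round. A fixed difference of positions gives at most two offsets of cells. Hence $O(1)$ types suffice for each round, and the system is periodic with $a=1$ and $R=O(\log N)$.

Now apply Theorem 3.1, noting that $\kappa\le q$. For $a=1$ all lifts have bounded length, so the instance is built in time nearly linear in its size. □

For example, let $\theta\ge1$, and suppose that $\epsilon$-approximate solutions of feasible instances with $k\le n$ could be found in $O^*(n^{2\theta})$ time. Taking $\kappa=\lfloor\sqrt N\rfloor$, we could then solve every feasible system of the above form to error $\epsilon$ in $O^*(N^\theta)$ time. Under the same hypothesis, the two-commodity reduction gives only $O^*(N^{2\theta})$.
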